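# SELF-ADAPTIVE ALGORITHMS FOR MULTIPLE-SET SPLIT EQUALITY COMMON FIXED-POINT PROBLEMS OF DEMICONTRACTIVE OPERATORS WITH FAULTY EVALUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study consistent multiple-set split equality common fixed-point problems in Hilbert spaces. The operators are demicontractive with a known constant and satisfy the usual demiclosedness condition, but infinitely many of their computed values may be arbitrarily wrong. Suppose that at most $C_n=o(n)$ of the first $n$ rounds of evaluations are faulty, that the remaining errors are bounded by $\varepsilon_n\downarrow0$, and that both bounds are known. We construct an algorithm that uses no operator norms and converges strongly to the solution nearest to the initial point, with residuals $O(n^{-1/2}+C_n/n+\varepsilon_{\lceil n/4\rceil}^{1/2})$. When $C_n$ and $\varepsilon_n$ follow power laws, no deterministic method has a fixed-point residual of smaller worst-case order. A second algorithm converges strongly whenever the faults of each operator have upper density below $1/2$, and this threshold is sharp. Finally, when the nonfaulty values are exact, a randomized algorithm tolerates a known proportion below $1/4$ of rounds with faults in the linear operators, with no loss in the order of the rate.

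**Keywords.** Split equality problem; Demicontractive operator; Strong convergence; Fault tolerance; Optimal rate.

**2020 Mathematics Subject Classification.** 47H09, 47J25, 65Y20.

## 1. INTRODUCTION

All spaces in this paper are real Hilbert spaces. The identity is written $I$, and $F(T)$ is the set of fixed points of an operator $T$.

The split feasibility problem of Censor and Elfving [1] asks for a point of one closed convex set whose image under a bounded linear operator lies in another. Its standard solver is Byrne's CQ algorithm [2]. Censor and Segal [3] replaced the two sets by fixed-point sets, and Moudafi [4] treated demicontractive operators. The split equality version, which couples two unknowns, was studied in [5, 6].

These problems are contained in the multiple-set split equality common fixed-point problem (MSECFP). Given bounded linear operators $A:H_1\to H_3$, $B:H_2\to H_3$ and operators $U_i:H_1\to H_1$, $T_j:H_2\to H_2$, one seeks

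$$x^*\in\bigcap_{i=1}^pF(U_i),\qquad y^*\in\bigcap_{j=1}^rF(T_j)\qquad\text{with}\qquad Ax^*=By^*. \tag{1.1}$$

Following the norm-free stepsize rules of [7, 8], Su and Zhao [9] considered the iteration

$$\begin{cases}s_k=x_k-\gamma_kA^*(Ax_k-By_k),& x_{k+1}=\alpha_k^0s_k+\sum_{i=1}^p\alpha_k^iU_is_k,\\ t_k=y_k+\gamma_kB^*(Ax_k-By_k),& y_{k+1}=\sigma_k^0t_k+\sum_{j=1}^r\sigma_k^jT_jt_k,\end{cases} \tag{1.2}$$

where, for $Ax_k\ne By_k$,

$$\gamma_k=\frac{\rho_k\|Ax_k-By_k\|^2}{\|A^*(Ax_k-By_k)\|^2+\|B^*(Ax_k-By_k)\|^2}. \tag{1.3}$$

Their main result [9, Theorem 3.3] gives weak convergence to a solution for suitable parameters. It assumes that the $U_i$ and $T_j$ are demicontractive, that $I-U_i$ and $I-T_j$ are demiclosed at the origin, and that (1.1) is solvable. Strongly convergent methods for (1.1) or its special cases appear in [10, 11, 12], and linear rates for CQ-type methods under regularity assumptions appear in [13].

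These results require correct operator values. In (1.2), one wrong value of $U_is_k$ can place $x_{k+1}$ anywhere. Hence an infinite set of wrong values, however sparse, can destroy convergence. In a hybrid projection method [14], one false half-space can exclude the solution permanently.

The theory of inexact iterations covers summable errors [15] and certain nonsummable errors that tend to zero [16]. Errors of arbitrary size have been studied for contractions subject to hardware faults [17] and for corrupted linear systems [18]. In online learning, a bound of the form $\sqrt n+C$ on the cumulative regret with $C$ outliers is known [19, 20]; see also the perceptron bounds in [21]. Such a bound does not identify an approximate solution of (1.1). The residual of a demicontractive operator is not convex, so averaging is unavailable, and a small reported residual may itself be false.

Our aim is to solve (1.1), under the hypotheses of [9] on the operators, when infinitely many evaluations are arbitrarily wrong. Let $C_n$ be a known bound on the number of faulty rounds of evaluations among the first $n$. Let $\varepsilon_n\downarrow0$ be a known bound on the other errors. We prove the following.

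1. If $C_n=o(n)$, a norm-free algorithm converges strongly to the nearest solution, with residuals $O(n^{-1/2}+C_n/n+\varepsilon_{\lceil n/4\rceil}^{1/2})$ (Theorem 3.4).
2. Strong convergence is attainable without knowing $C_n$ whenever the faults of each operator have upper density below $1/2$ (Theorem 4.2). At density $1/2$ it is not (Example 5.1).
3. If $\varepsilon_n\equiv0$, a randomized algorithm retains the rate in item 1 when, in addition, the linear operators are faulty in a known proportion below $1/4$ of the rounds (Theorem 4.4).
4. For power laws $C_n$ and $\varepsilon_n$, the order of the fixed-point residual in item 1 is optimal among deterministic methods. For $C_n=\lfloor\eta n\rfloor$ with $0<\eta<1/2$ and $\varepsilon_n\equiv0$, the optimal order is $(\log n)^{-1/2}$ (Corollary 5.4).

For comparison, protecting every evaluation by a majority of $2C_n+1$ repetitions leaves about $n/C_n$ useful steps. This turns the usual estimate $n^{-1/2}$ into $(C_n/n)^{1/2}$. With $\sqrt n$ faults it gives $n^{-1/4}$, whereas item 1 retains the fault-free order $n^{-1/2}$. To our knowledge, these rates under faults are new even for a single demicontractive operator.

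Section 2 describes the model of computation and collects auxiliary facts. Section 3 treats faults of density zero, and Section 4 treats faults of positive density. Section 5 constructs the examples that establish sharpness.

## 2. PRELIMINARIES

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, $P_K$ for the metric projection onto $K$, and $a_+=\max\{a,0\}$.

**Definition 2.1.** Let $\kappa\in(0,1)$. An operator $T$ with $F(T)\neq\emptyset$ is *$\kappa$-demicontractive* if

$$\|Tx-q\|^2\le\|x-q\|^2+\kappa\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T).$$

The operator $I-T$ is *demiclosed at the origin* if $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$.

Put $c=(1-\kappa)/2$. Expanding the square shows that demicontractivity is equivalent to

$$\langle x-Tx,x-q\rangle\ge c\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T). \tag{2.1}$$

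A point $q$ that satisfies this inequality for every $x$ is fixed, as one sees by taking $x=q$. Hence $F(T)$ is closed and convex.

In Sections 2–4 we assume:

**(H)** All $U_i$ and $T_j$ are $\kappa$-demicontractive, all $I-U_i$ and $I-T_j$ are demiclosed at the origin, and the solution set $\Gamma$ of (1.1) is nonempty.

If the operators have different constants, $\kappa$ is the largest. As in [9], it is known to the algorithm.

Let $H=H_1\times H_2$ and $L(x,y)=Ax-By$, so that $L^*v=(A^*v,-B^*v)$. Fix an initial point $u\in H$ and set

$$z^*=P_\Gamma u,\qquad R=\|u-z^*\|,\qquad K(t)=\{z\in H:\|z-u\|\le t\}.$$

The fixed-point residual of $z=(x,y)$ is

$$\operatorname{res}(z)=\max\Big\{\max_i\|x-U_ix\|,\ \max_j\|y-T_jy\|\Big\}.$$

The following criterion is standard for hybrid methods [14].

**Lemma 2.2.** *If $\operatorname{res}(z_n)\to0$, $Lz_n\to0$ and $\limsup_n\|z_n-u\|\le R$, then $z_n\to z^*$.*

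*Proof.* The sequence is bounded. By (H), each weak cluster point lies in $\Gamma\cap K(R)=\{z^*\}$, so $z_n\rightharpoonup z^*$. Therefore

$$\|z_n-z^*\|^2=\|z_n-u\|^2-2\langle z_n-u,z^*-u\rangle+R^2$$

has upper limit at most $0$. □

**Definition 2.3.** A method works in *rounds* $n=1,2,\dots$. In each round it may evaluate each of $U_1,\dots,U_p,T_1,\dots,T_r,L,L^*$ once, at arguments chosen at the start of the round. It then outputs a point $z_n\in H$.

Let $\{\varepsilon_n\}$ be a nonincreasing sequence of nonnegative *tolerances* tending to zero. A value returned in round $n$ is *faulty* if its distance from the exact value exceeds $\varepsilon_n$. A round is faulty if it contains a faulty value. A nondecreasing sequence $\{C_n\}$ of nonnegative integers is a *fault budget* if, for every $n$, at most $C_n$ of the first $n$ rounds are faulty.

The method is not told which values are faulty. The times and values of the faults, and the small errors, may be chosen by an adversary who knows the problem and the computation so far. Storage and the method's own vector operations are assumed reliable. One iteration of (1.2) takes three rounds.

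Given $\nu$ vectors and $\varepsilon\ge0$, their *$\varepsilon$-vote* is the first of them that lies within $2\varepsilon$ of more than $\nu/2$ of the vectors, itself included. If there is none, it is the first vector. This device goes back to Nemirovski and Yudin [22]; see also [23].

**Lemma 2.4.** *If more than half of the vectors lie within $\varepsilon$ of a point $a$, then their $\varepsilon$-vote lies within $3\varepsilon$ of $a$.*

*Proof.* Every vector within $\varepsilon$ of $a$ qualifies. Since two strict majorities intersect, every qualifying vector is within $2\varepsilon$ of a vector that is within $\varepsilon$ of $a$. □

## 3. A SELF-ADAPTIVE ALGORITHM FOR THE MSECFP WITH SPARSE FAULTS

Our algorithm uses two levels of redundancy. Each step is based on a short vote, which is occasionally wrong. A point is output only after a long check, which cannot be deceived. Each successful check also shrinks the search ball, and this produces strong convergence.

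Let $w=(x,y)\in H$, $D>0$ and $e\ge0$. A *data set at $w$* consists of approximations $\hat x_i$ of $U_ix$, $\hat y_j$ of $T_jy$, $v$ of $Lw$, and $g_0$ of $L^*v$. It is *$e$-accurate* if all these approximations have error at most $e$. From a data set we form

$$\begin{aligned}&g_i=(x-\hat x_i,0)\quad(1\le i\le p),\qquad g_{p+j}=(0,y-\hat y_j)\quad(1\le j\le r),\\ &h_0=\|v\|(\|v\|-e)-2De,\qquad h_l=c(\|g_l\|-e)_+^2-2De\quad(1\le l\le p+r).\end{aligned} \tag{3.1}$$

**Algorithm 3.1.** The inputs are $u$, $c$, $\{C_n\}$, $\{\varepsilon_n\}$ and any $D_0>0$. Initially $D=D_0$ and the output is $z_0=u$.

Stage $k=0,1,\dots$ occupies the $2^k$ rounds $2^k,\dots,2^{k+1}-1$. Put $C=C_{2^{k+1}-1}$ and $\varepsilon=\varepsilon_{2^k}$. Let $m$ be the largest nonnegative integer with

$$16m(m+2C)\le2^k. \tag{3.2}$$

If $m=0$, nothing is done in this stage. Otherwise set

$$\delta=D/m,\qquad b=\lfloor C/m\rfloor,\qquad e=5\varepsilon,\qquad w=u,\qquad t=D,$$

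and repeat the following pass until the rounds of the stage run out.

*Step 1 (probe).* For $2b+1$ rounds evaluate $U_ix$, $T_jy$ and $Lw$, where $w=(x,y)$. Let $\hat x_i,\hat y_j,v$ be the respective $\varepsilon$-votes. For $2b+1$ further rounds evaluate $L^*v$, and let $g_0$ be the $\varepsilon$-vote. Form (3.1).

*Step 2 (move).* If $h_l>\delta\|g_l\|$ for some $l\in\{0,\dots,p+r\}$, take the least such $l$, set

$$w\leftarrow P_{K(t)}\Big(w-\delta\frac{g_l}{\|g_l\|}\Big), \tag{3.3}$$

and end the pass. If $g_l=0$, the point $w$ is left unchanged.

*Step 3 (check).* Otherwise evaluate $U_ix$, $T_jy$, $Lw$ and $L^*v$ for $2C+1$ rounds. Say that a round *agrees* if each of its values is within $4\varepsilon$ of the corresponding value from Step 1. If at least $C+1$ rounds agree, *accept* $w$, and then set $t\leftarrow(t-\delta)_+$ and $w\leftarrow P_{K(t)}w$. End the pass.

At the end of a stage with $m\ge1$, the last point accepted in that stage becomes the output. If no point was accepted, the output is kept and $D$ is doubled. We write $z_n=(x_n,y_n)$ for the output after round $n$.

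For exact data with $e=0$ and $Lw\ne0$, the quotient $h_0/\|g_0\|=\|Lw\|^2/\|L^*Lw\|$ is the length of the step given by (1.3) with $\rho_k=1$. Thus (3.3) with $l=0$ is that self-adaptive step, truncated to length $\delta$ and projected onto a ball.

**Lemma 3.2.** *Let $w\in K(D)$ and $0<\delta\le D$, and let the data set at $w$ be $e$-accurate.*

*(i) For every $z\in\Gamma\cap K(D)$ and every $l$, we have $\langle g_l,w-z\rangle\ge h_l$.*

*(ii) If $h_l\le\delta\|g_l\|$ for every $l$, then*

$$\operatorname{res}(w)\le\frac\delta c+\sqrt{\frac{3De}{c}}+2e,\qquad\|Lw\|\le\|L\|\delta+\sqrt{3De}+2e. \tag{3.4}$$

*Proof.* (i) We have $\|w-z\|\le2D$. For $l\ge1$, let $f_l$ be the exact counterpart of $g_l$, so that $\|f_l-g_l\|\le e$. By (2.1),

$$\langle g_l,w-z\rangle\ge c\|f_l\|^2-2De\ge h_l.$$

Since $Lz=0$, we also have $\langle g_0,w-z\rangle\ge\langle v,Lw\rangle-2De\ge h_0$.

(ii) For nonnegative numbers, $s^2\le as+a'$ implies $s\le a+\sqrt{a'}$. Let $l\ge1$ and $s=(\|g_l\|-e)_+$. Then

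$$cs^2\le\delta(s+e)+2De\le\delta s+3De.$$

Since $\|f_l\|\le s+2e$, the first estimate follows. Next, $\|g_0\|\le\|L\|\|v\|+e$ gives

$$\|v\|^2\le(e+\|L\|\delta)\|v\|+3De.$$

Since $\|Lw\|\le\|v\|+e$, the second estimate follows. □

**Lemma 3.3.** *Consider a stage with $m\ge1$ that contains at most $C$ faulty rounds.*

*(i) Every accepted point satisfies (3.4) with $e=5\varepsilon$.*

*(ii) If $D\ge R$, then some point is accepted, and the last accepted point lies in $K(R+\delta)$.*

*Proof.* (i) Among the $C+1$ or more agreeing rounds, at least one is not faulty. Hence the data set of Step 1 is $5\varepsilon$-accurate, and Lemma 3.2(ii) applies.

(ii) Call a pass *good* if its probe contains at most $b$ faulty rounds, and *bad* otherwise. Since $m(b+1)>C$, there are at most $m-1$ bad passes.

By Lemma 2.4, the data set of a good pass is $3\varepsilon$-accurate. If such a pass reaches Step 3, every nonfaulty round of the check agrees. So a completed good pass ends with a move or with an acceptance.

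Call an acceptance *final* if $t<R+\delta$ at the moment of acceptance. We always have $w\in K(t)$, and $t$ never increases. It therefore suffices to show that a final acceptance occurs.

Suppose that none occurs. Then each acceptance lowers $t$ by exactly $\delta$ and leaves $t\ge R$. Consequently there are at most $m$ acceptances, and $z^*\in K(t)$ throughout the stage.

We follow $\Phi=\|w-z^*\|^2$, as in the perceptron argument [21]. Initially $\Phi=R^2\le m^2\delta^2$, and projections onto $K(t)$ do not increase $\Phi$.

In a good move, Lemma 3.2(i) gives $\langle g_l,w-z^*\rangle>\delta\|g_l\|$. Thus $g_l\ne0$ and

$$\Big\|w-\delta\frac{g_l}{\|g_l\|}-z^*\Big\|^2\le\Phi-2\delta^2+\delta^2=\Phi-\delta^2.$$

In a bad move, $w$ is displaced by at most $\delta$, and both its old and its new position lie within $2D$ of $z^*$. So $\Phi$ increases by at most $4D\delta=4m\delta^2$. Since $\Phi\ge0$, the number of good moves is at most $m^2+4m(m-1)\le5m^2$.

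Now count all completed passes together with the first uncompleted one, which may not have begun. Their number is at most

$$5m^2+(m-1)+m+1\le7m^2,$$

and at most $(m-1)+m+1=2m$ of them contain a check. Since the last pass is not completed,

$$2^k<7m^2(4b+2)+2m(2C+1)\le14m^2+32mC+2m\le16m(m+2C).$$

This contradicts (3.2). □

**Theorem 3.4.** *Assume (H), and let $\{C_n\}$ be a fault budget with $C_n/n\to0$. Put*

$$\bar R=\max\{D_0,2R\},\qquad\tau_n=\frac{23}{\sqrt n}+\frac{512\,C_n}{n},\qquad\bar\varepsilon_n=\varepsilon_{\lceil n/4\rceil}.$$

*The outputs of Algorithm 3.1 have the following properties.*

*(i) The sequence $\{(x_n,y_n)\}$ converges strongly to $P_\Gamma u$. In particular, $\|Ax_n-By_n\|$, $\|x_{n+1}-x_n\|$ and $\|y_{n+1}-y_n\|$ tend to zero.*

*(ii) For all sufficiently large $n$, and for all $n\ge1$ if $D_0\ge R$,*

$$\begin{aligned}\operatorname{res}(z_n)&\le\frac{\bar R\tau_n}{c}+\sqrt{\frac{15\bar R\bar\varepsilon_n}{c}}+10\bar\varepsilon_n,\\ \|Ax_n-By_n\|&\le\|L\|\bar R\tau_n+\sqrt{15\bar R\bar\varepsilon_n}+10\bar\varepsilon_n.\end{aligned} \tag{3.5}$$

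*(iii) Suppose that the bound $C_n$ on the number of faulty rounds holds only for large $n$. Then (i) remains true, and (3.5) holds for large $n$ with some finite constant in place of $\bar R$.*

*Proof.* Let $m_k$ be the value of $m$ in stage $k$. Since $C_n/n\to0$, we have $m_k\to\infty$. Every stage contains at most its own number $C$ of faulty rounds, so Lemma 3.3 applies whenever $m_k\ge1$.

First we bound the radius. By Lemma 3.3(ii), $D$ is doubled only when $D<R$. Hence $D\le\bar R$ at all times, and there are finitely many doublings. So every sufficiently late stage accepts a point. If $D_0\ge R$, every stage with $m_k\ge1$ does.

Next we prove (ii). Let $k$ be the last stage completed by round $n$. Then $2^{k+1}-1\le n$ and $2^k>n/4$, so the parameters of this stage satisfy $C\le C_n$ and $\varepsilon\le\bar\varepsilon_n$. The integer $m_k+1$ violates (3.2). Therefore

$$32(m_k+1)^2>n/4\qquad\text{or}\qquad64(m_k+1)C_n>n/4.$$

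In either case,

$$\frac2{m_k+1}\le\tau_n. \tag{3.6}$$

If stage $k$ accepts a point, then $z_n$ is such a point and

$$\delta=\frac D{m_k}\le\frac{2\bar R}{m_k+1}\le\bar R\tau_n.$$

Lemma 3.3(i) now gives (3.5). It remains to treat the case $D_0\ge R$ and $m_k=0$. Here $\tau_n\ge2$ by (3.6), while $\|z_n-z^*\|\le2\bar R$. By (2.1), $\operatorname{res}(z_n)\le2\bar R/c$. Also $\|Lz_n\|\le2\bar R\|L\|$. So (3.5) holds again.

Now we prove (i). For large $n$, the point $z_n$ is the last one accepted in its stage. If $D\ge R$ in that stage, then $\|z_n-u\|\le R+\bar R\tau_n$ by Lemma 3.3(ii). Otherwise $\|z_n-u\|\le D<R$. Hence $\limsup_n\|z_n-u\|\le R$. Both residuals tend to zero by (3.5), and Lemma 2.2 gives $z_n\to z^*$.

Finally, under the hypothesis of (iii), Lemma 3.3 applies from some stage on. The same argument works with $D_0$ replaced by the value of $D$ at the start of that stage. □

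**Remark 3.5.** With $C_n\equiv0$ and $\varepsilon_n\equiv0$, Theorem 3.4 solves every problem covered by [9, Theorem 3.3], with strong instead of weak convergence and with residuals $O(n^{-1/2})$. This order is unchanged if $C_n=O(\sqrt n)$ and $\varepsilon_n=O(1/n)$. For convergence alone, $C_n/n$ and $\varepsilon_n$ may tend to zero arbitrarily slowly. The algorithm uses none of $\|A\|$, $\|B\|$ and $R$.

## 4. SELF-ADAPTIVE MIXED ALGORITHMS FOR THE MSECFP WITH FAULTS OF POSITIVE DENSITY

We now combine Algorithm 3.1 with two classical forms of redundancy. The first is repetition in growing blocks, which is familiar from searching with a linearly bounded number of lies [24].

**Algorithm 4.1.** Choose integers $0=t_0<t_1<t_2<\cdots$. Simulate Algorithm 3.1 with budget $\{\lfloor\sqrt i\rfloor\}$ and tolerances $\{3\varepsilon_i\}$. To carry out its $i$th round, repeat the requested evaluations in rounds $t_{i-1}+1,\dots,t_i$, and return the $\varepsilon_i$-vote for each operator separately. The output is the current output of the simulation.

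**Theorem 4.2.** *Assume (H), and let $0\le\eta<1/2$. Suppose that, for all large $n$, each of the operators $U_i,T_j,L,L^*$ returns at most $\eta n$ faulty values in the first $n$ rounds.*

*(i) If $\limsup_i t_{i-1}/t_i<1-2\eta$, then the outputs of Algorithm 4.1 converge strongly to $P_\Gamma u$. In particular, the choice $t_i=i!$ $(i\ge1)$ works for every $\eta<1/2$.*

*(ii) If $\varepsilon_n\equiv0$ and $t_i=q^i$ $(i\ge1)$ for an integer $q>1/(1-2\eta)$, then*

$$\operatorname{res}(z_n)+\|Ax_n-By_n\|=O\big((\log n)^{-1/2}\big).$$

*If, in addition, the fault bound holds for every $n$ and $D_0\ge R$, then the constant in the estimate of $\operatorname{res}(z_n)$ for $n\ge q$ depends only on $q$, $c$ and $D_0$.*

*Proof.* For large $i$, each operator returns at most $\eta t_i<(t_i-t_{i-1})/2$ faulty values in block $i$. The rounds of this block have indices at least $i$, so the other values have error at most $\varepsilon_i$. By Lemma 2.4, the $i$th simulated round is not faulty for the tolerance $3\varepsilon_i$. Hence only finitely many simulated rounds are faulty, and Theorem 3.4(iii) gives (i).

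In (ii), the number of simulated rounds completed by round $n$ is $i=\lfloor\log_qn\rfloor$, and $\tau_i\le535/\sqrt i$. This proves the rate. If the fault bound holds for every $n$, no simulated round is faulty, and the last assertion follows from Theorem 3.4(ii). □

Theorem 4.2 allows every round to be faulty, since different operators may fail at different times.

The logarithmic rate cannot be improved in general (Corollary 5.4). Faults in $L$ and $L^*$ are much less harmful, because linearity allows one evaluation to test all earlier ones. The next algorithm uses checksums [25] with random coefficients [26], together with the rewinding technique of interactive coding [27].

**Algorithm 4.3.** Let $0\le\eta<1/4$ and $\theta=1-4\eta$. Simulate Algorithm 3.1 with zero tolerances and budget $C'_j=C_{\lfloor2j/\theta\rfloor}$. Keep the simulated rounds in a list, which is initially empty.

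In entry $j$, let $a_j$ and $a_j'$ be the arguments of $L$ and $L^*$, and let $v_j$ and $v_j'$ be the returned values. If an operator was not called, its argument and value are taken to be zero. Cycle $i=1,2,\dots$ consists of two rounds.

*Round $2i-1$.* Draw new independent standard Gaussian numbers $\xi_j$, one for each entry. Evaluate $L(\sum_j\xi_ja_j)$ and $L^*(\sum_j\xi_ja'_j)$.

*Round $2i$.* If the two results equal $\sum_j\xi_jv_j$ and $\sum_j\xi_jv'_j$, carry out the round of Algorithm 3.1 that follows the current list, and append it. Otherwise delete the last entry, if there is one.

After cycle $i$, output the point that Algorithm 3.1 produces from the first $\lfloor\theta i\rfloor$ entries, or $u$ if the list is shorter. Keep this output until the next cycle ends.

**Theorem 4.4.** *Assume (H) and $\varepsilon_n\equiv0$. Let $0\le\eta<1/4$, and let $\{C_n\}$ be a nondecreasing sequence of nonnegative integers with $C_n/n\to0$. Suppose that, for every $n$, among the first $n$ rounds*

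- *at most $\eta n$ contain a faulty value of $L$ or $L^*$, and*
- *at most $C_n$ contain a faulty value of some $U_i$ or $T_j$.*

*The faults may depend on the random numbers already drawn, but not on later ones. Then, almost surely, the outputs of Algorithm 4.3 converge strongly to $P_\Gamma u$, and*

$$\operatorname{res}(z_n)+\|Ax_n-By_n\|=O\big(n^{-1/2}+C_n/n\big).$$

*Proof.* Call an entry *correct* if $v_j=La_j$ and $v'_j=L^*a'_j$. After cycle $i$, let $P_i$ be the length of the longest initial segment of correct entries, and let $Q_i$ be the number of remaining entries. Put $\Psi_i=P_i-Q_i$, with $\Psi_0=0$. A cycle appends or deletes at most one entry, so $\Psi_i\ge\Psi_{i-1}-1$.

Condition on the history before cycle $i$, and suppose that $Q_{i-1}>0$. The vectors $(v_j-La_j,\ v'_j-L^*a'_j)$ are then fixed and not all zero. Their combination with the coefficients $\xi_j$ is nonzero with probability one. We discard the countable union of the exceptional null events.

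Consider a cycle with no faulty value of $L$ or $L^*$. If $Q_{i-1}=0$, the test succeeds and a correct entry is appended. If $Q_{i-1}>0$, the test fails and one of the $Q_{i-1}$ remaining entries is deleted. In both cases $\Psi_i=\Psi_{i-1}+1$.

At most $2\eta i$ of the first $i$ cycles contain a faulty value of $L$ or $L^*$. Hence

$$P_i\ge\Psi_i\ge i-4\eta i=\theta i. \tag{4.1}$$

By (4.1), once $\theta i\ge j$, the first $j$ entries are correct and are never deleted again. These permanent entries form a single infinite run of Algorithm 3.1, in which all values of $L$ and $L^*$ are exact.

Let $i_j$ be the cycle in which the permanent entry $j$ was appended. At the end of that cycle the list consisted of the first $j$ permanent entries. Thus $j=\Psi_{i_j}\ge\theta i_j$. So these $j$ entries come from distinct rounds with indices at most $2j/\theta$, and at most $C'_j$ of them are faulty.

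Since $C'_j/j\to0$, Theorem 3.4 applies to the permanent run. The output after round $n$ is the output of that run at index $j=\lfloor\theta\lfloor n/2\rfloor\rfloor$. For this index, $C'_j\le C_n$ and $j/n\to\theta/2$. Both assertions follow. □

Recall that $T$ is *$\kappa$-strictly pseudocontractive* if, for all $x,y$,

$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2.$$

Such an operator is $\kappa$-demicontractive if it has a fixed point, and $I-T$ is demiclosed at the origin [28, Proposition 2.1]. This gives the following consequence.

**Corollary 4.5.** *In Theorems 3.4, 4.2 and 4.4, hypothesis (H) may be replaced by the assumption that all $U_i$ and $T_j$ are $\kappa$-strictly pseudocontractive and $\Gamma\ne\emptyset$.*

## 5. WORST-CASE EXAMPLES

We first show that the density $1/2$ in Theorem 4.2 cannot be reached.

**Example 5.1.** Let $H_1=H_2=H_3=\mathbb R$, $p=r=1$ and $A=B=T_1=I$. The constant operators $U_1\equiv0$ and $U_1\equiv1$ give two problems satisfying (H). Their unique solutions are $(0,0)$ and $(1,1)$.

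Let the evaluation of $U_1$ return $0$ in odd rounds and $1$ in even rounds. For either problem the faults have upper density at most $1/2$, and the method receives the same information. Hence no method, even a randomized one, converges almost surely to the solution of both.

For the rates we use a resisting oracle in the sense of [22]: the answers are given first, and the operator is constructed afterwards.

**Lemma 5.2.** *Let $x^*\in\ell^2$, let $q_1,\dots,q_\nu\in\ell^2$ be distinct, and let $f_1,\dots,f_\nu\in\ell^2$ satisfy $\langle f_i,q_i-x^*\rangle>c\|f_i\|^2$. Then there is a continuous $\kappa$-demicontractive operator $U$ on $\ell^2$ such that $F(U)=\{x^*\}$, $I-U$ is demiclosed at the origin, and $q_i-Uq_i=f_i$ for all $i$.*

*Proof.* The hypothesis forces $f_i\neq0$. Choose disjoint closed balls $V_i$ centered at $q_i$ on which $\langle f_i,x-x^*\rangle\ge c\|f_i\|^2$. Choose continuous functions $\varphi_i:\ell^2\to[0,1]$ that equal $1$ at $q_i$ and vanish outside $V_i$. Put $U=I-G$, where

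$$G(x)=\Big(1-\sum_i\varphi_i(x)\Big)(x-x^*)+\sum_i\varphi_i(x)f_i.$$

The set $\{f:\langle f,x-x^*\rangle\ge c\|f\|^2\}$ is convex. It contains $x-x^*$, and it contains $f_i$ when $x\in V_i$. Hence it contains $G(x)$.

On $V_i$ we have $\|x-x^*\|\ge c\|f_i\|$, and so $\langle G(x),x-x^*\rangle\ge c^2\|f_i\|^2$. Since the balls are bounded, $\|G\|$ is bounded away from zero on their union. Outside the union, $G(x)=x-x^*$. Thus $F(U)=\{x^*\}$, inequality (2.1) holds, and $G(x_n)\to0$ implies $x_n\to x^*$. □

In the next theorem we take

$$H_1=\ell^2,\quad H_2=H_3=\mathbb R,\quad p=r=1,\quad A=0,\quad B=T_1=I,\quad u=0. \tag{5.1}$$

Given $R>0$, call $U_1$ *admissible* if it is continuous, (H) holds, and $\operatorname{dist}(0,\Gamma)=R$. The method may know everything except $U_1$.

**Theorem 5.3.** *Fix a deterministic method, sequences $\{C_t\}$ and $\{\varepsilon_t\}$ as in Definition 2.3, and $n\ge1$.*

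*(i) Split $\{1,\dots,n\}$ into consecutive intervals $J_1,\dots,J_s$. Let $b_1,\dots,b_s$ be nonnegative integers with $b_1+\dots+b_l\le C_{\min J_l}$ for every $l$. Put $d_l=1+\lfloor|J_l|/(b_l+1)\rfloor$. Then there are an admissible $U_1$ and answers respecting the budget for which*

$$\operatorname{res}(z_n)\ge\frac{R}{2c}\Big(\sum_{l=1}^sd_l^2\Big)^{-1/2}. \tag{5.2}$$

*(ii) If $0<\varepsilon_n\le R$, there are an admissible $U_1$ and answers with no faulty round for which $\operatorname{res}(z_n)\ge\sqrt{R\varepsilon_n/(2c)}$.*

*Proof.* All operators other than $U_1$ are evaluated exactly.

(i) Let $\delta$ be the right side of (5.2). In mutually orthogonal subspaces of $\ell^2$, choose regular simplices $S_1,\dots,S_s$. Here $S_l$ consists of $d_l+1$ unit vectors with sum zero and pairwise inner products $-1/d_l$. Let $v_l(x)$ be a vertex $v\in S_l$ maximizing $\langle v,x\rangle$, with ties broken by a fixed order. Then $\langle v_l(x),x\rangle\ge0$.

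Some points will be declared *settled*, each with a fixed answer. Initially there are none. During $J_l$, a query of $U_1$ at a settled point receives its fixed answer. A query at any other point $x$ receives $x-\delta v_l(x)$, and we say that it *uses* the vertex $v_l(x)$.

At most $d_l-1$ vertices are used more than $b_l$ times during $J_l$. So at least two vertices are used at most $b_l$ times. At the end of $J_l$, choose one of these and call it $v_l^*$. Every point whose query used a vertex other than $v_l^*$ becomes settled, with the answer it received.

The output $z_n=(x_n,y_n)$ is determined before $v_s^*$ is chosen. If $x_n$ is not yet settled at that time, choose $v_s^*\ne v_s(x_n)$, and settle $x_n$ with the answer $x_n-\delta v_s(x_n)$.

Put $x^*=2c\delta\sum_ld_lv_l^*$, so that $\|x^*\|=R$. A point $x$ settled at the end of $J_l$ has the answer $x-f$, where $f=\delta v_l(x)$ and $v_l(x)\ne v_l^*$. Therefore

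$$\langle f,x-x^*\rangle\ge-\delta\langle v_l(x),x^*\rangle=2c\delta^2>c\|f\|^2.$$

Lemma 5.2 gives an admissible $U_1$ that agrees with all settled answers.

Only queries that used some $v_l^*$ can have been answered incorrectly. For $t\in J_l$, the number of such queries up to round $t$ is at most $b_1+\dots+b_l\le C_t$. So the budget is respected. Since $x_n$ is settled, $\|x_n-U_1x_n\|=\delta$.

(ii) Put $\varepsilon=\varepsilon_n$ and $\delta=\sqrt{R\varepsilon/(2c)}$, and fix a unit vector $a$. Let $\chi(x)=1$ if $\langle x,a\rangle\ge0$, and $\chi(x)=-1$ otherwise. Answer each query $x$ by $x-\delta\chi(x)a$.

After round $n$, choose a unit vector $v$ orthogonal to $a$, to $x_n$ and to all queried points. Put $x^*=Rv$. At $x=x_n$ and at each queried point $x$, prescribe $f=\delta\chi(x)a-\varepsilon v$. Since $c<1/2$ and $\varepsilon\le R$,

$$\langle f,x-x^*\rangle\ge R\varepsilon>c(\delta^2+\varepsilon^2)=c\|f\|^2.$$

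For the operator given by Lemma 5.2, every answer in a round $t\le n$ has error $\varepsilon\le\varepsilon_t$, and $\|x_n-U_1x_n\|\ge\delta$. □

Fix $\kappa$ and a number $R_0>0$ known to the method. Let $E_n$ be the infimum, over deterministic methods, of the worst value of $\operatorname{res}(z_n)$. The worst case is taken over all problems satisfying (H) with $\operatorname{dist}(u,\Gamma)\le R_0$, and over all answers respecting the given budget and tolerances.

**Corollary 5.4.** *The following hold as $n\to\infty$, with constants independent of $n$.*

*(i) Let $C_n=\lfloor\eta n^a\rfloor$ and $\varepsilon_n=\zeta n^{-\omega}$, where $\eta,\omega>0$, $\zeta\ge0$ and $0\le a<1$. Then*

$$E_n\asymp n^{-1/2}+n^{a-1}+\sqrt{\varepsilon_n},$$

*and Algorithm 3.1 attains this order.*

*(ii) Let $C_n=\lfloor\eta n\rfloor$ with $0<\eta<1/2$, and let $\varepsilon_n\equiv0$. Then $E_n\asymp(\log n)^{-1/2}$, and Algorithm 4.1 with the blocks of Theorem 4.2(ii) attains this order.*

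*Proof.* The upper bounds follow from Theorems 3.4(ii) and 4.2(ii) with $D_0=R_0$. For the lower bounds we apply Theorem 5.3 with $R=R_0$.

Intervals of length one with $b_l=0$ give $d_l=2$, and hence $E_n\ge R_0/(4c\sqrt n)$. This also covers the term $n^{a-1}$ when $a\le1/2$. The term $\sqrt{\varepsilon_n}$ comes from Theorem 5.3(ii).

Now let $C_n=\lfloor\eta n^a\rfloor$ with $1/2<a\le1$. Take $s=\lfloor\log_2n\rfloor+1$ and

$$J_l=\{t\le n:2^{l-1}\le t<2^l\},\qquad b_1=0,\qquad b_l=C_{2^{l-1}}-C_{2^{l-2}}\quad(l\ge2).$$

The condition on the $b_l$ holds by telescoping. We have $d_1=2$. For $l\ge2$, the inequality $b_l+1>\eta(1-2^{-a})2^{(l-1)a}$ gives

$$d_l\le1+\frac{2^{(l-1)(1-a)}}{\eta(1-2^{-a})}.$$

Thus $\sum_ld_l^2$ is $O(n^{2(1-a)})$ if $a<1$, and $O(\log n)$ if $a=1$. Substituting in (5.2) completes the proof. □

**Remark 5.5.** These lower bounds concern deterministic methods and the class of demicontractive operators. We do not claim optimality for randomized methods or for subclasses such as nonexpansive operators. Nor do we claim that the proportion $1/4$ in Theorem 4.4 is sharp.
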